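\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bA}{\mathbf A}
\newcommand{\sC}{\mathsf C_\gamma}
\newcommand{\sU}{\mathsf U_\gamma}
\newcommand{\topr}{^{\mathsf T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
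\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\setlist[itemize]{leftmargin=*,itemsep=0.55em,topsep=0.5em}
\allowdisplaybreaks[2]
\title{How Far Arm Selection Can Move a Spectrum:\\Exact Marchenko--Pastur Rates for Every Pool Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In each of $n\sim\gamma d$ rounds, a learner keeps one of $K$ independent $N(0,I_d/d)$ vectors. Manikantan and Bhattacharjee proved that, when $\log K=o(d)$, the spectrum of the resulting Gram matrix converges to the Marchenko--Pastur law uniformly over causal policies. We find the exact size of the worst-case error. For every sequence of pool sizes $K\geq2$, the largest expected Wasserstein distance from the Marchenko--Pastur law is asymptotic to $\gamma(\E\max_{a\leq K}\|x_a\|^2-1)$. This remains true if the selector sees all pools in advance, and keeping the longest candidate attains it. For $\log K=o(d)$, we also compute the largest shift that a causal policy can produce in any given Lipschitz spectral statistic. This gives closed forms for the second-order terms of the optimal information and the optimal estimation risk in a Gaussian Bayesian bandit. Although advance knowledge of the pools does not increase the worst-case distance at leading order, it strictly increases the attainable shift of every statistic that is not affine on the bulk.
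\end{abstract}

\section{Introduction}\label{sec:intro}
A bandit algorithm builds its design matrix by choosing one column from each of a sequence of candidate pools. When the horizon $n$ is proportional to the dimension $d$, estimation risk and information gain depend on the whole spectrum of the Gram matrix $G_n$. It is therefore natural to ask how far the choices can move that spectrum.

For pools of $K$ Gaussian candidates, \citet{MB2026} showed that no causal policy moves it at first order if $\log K=o(d)$. Their proof bounds the expected Wasserstein distance to a Wishart spectrum by
\begin{equation}\label{eq:old}
\frac nd\bigl(2\sqrt{2\alpha}+2\alpha\bigr),\qquad \alpha=\frac{\log K}{d}.
\end{equation}
They also showed that keeping the longest candidate from an exponentially large pool dilates the limiting law. These results do not determine the size of the worst case, the policy that attains it, or the role of causality. They also leave open the second-order differences in posterior risk between policies.

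We answer these questions. The main theorem states that, for every sequence of pool sizes $K\geq2$,
\[
\sup\ \E W_1(\mu_{G_n},\mu_{n/d})\ \sim\ \frac nd\Bigl(\E\max_{a\leq K}\|x_{1,a}\|^2-1\Bigr),
\]
where $\mu_{n/d}$ is the Marchenko--Pastur law. The supremum may be taken over causal policies or over all ways of choosing one candidate per pool. The right side is the amount by which largest-norm selection raises the mean eigenvalue. Thus no use of directions, feedback or future pools moves the spectrum farther, to leading order.

The proof has two parts. The first is a transportation inequality for the joint law of Wishart eigenvalues. It gives the sharp constant when $K\to\infty$, and it shows that the displacement of the eigenvalues cannot oscillate rapidly along the spectrum. For bounded $K$, the constant it gives is too large. The second part uses the absence of oscillation to reduce the problem to finitely many smooth statistics, and compares each of them with a Gaussian field indexed by the $K^n$ possible selections.

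For a single statistic, such as the log-determinant, directions and causality both matter. We compute the causal optimum and show that it falls strictly below the unrestricted optimum unless the test function is affine on the bulk.

\section{Existing work}\label{sec:related}
We describe the closest results and the origin of the methods used below.

\paragraph{Spectra of selected designs.}
The model, the bound \eqref{eq:old}, the policy-uniform Marchenko--Pastur law and the largest-norm example are from \citet[Theorems 5.1, 5.2 and 7.2]{MB2026}. So is the starting observation that selection multiplies probabilities by at most the number of choices. \citet{SZB2026} use the same comparison, for fixed $K$, to obtain first-order Bayes regret. Without causality, convergence for $\log K=o(d)$ can be deduced from spectral concentration \citep{GZ2000} and a union bound. Our concern is the exact size of the error.

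\paragraph{Transportation inequalities.}
Deriving transportation inequalities from a monotone or triangular map is the method of \citet{Knothe1957}, \citet{Talagrand1996} and \citet{CE2002}. \citet{LP2009} apply mass transportation to logarithmic energies, including the Marchenko--Pastur case. \citet{MMS2014} prove free $W_1$ inequalities and concentration for $\beta$-ensembles. We apply the method to the Wishart eigenvalue density in finite dimension. Keeping every convexity term, including the Jacobian, produces a constant that is attained by dilations.

\paragraph{Gaussian comparison.}
Our comparison of maxima follows the smooth-maximum interpolation of \citet{Chatterjee2005} and its extension to nonlinear Gaussian functionals by \citet{NPV2014}. The variance of a linear spectral statistic is due to \citet{BS2004} and \citet{LytovaPastur2009}, and \citet{DP2018} describe the joint fluctuations of overlapping Wishart matrices. The two constants that we obtain for a single statistic have the same form as the algorithmic threshold and the ground state of a continuous random energy model with convex covariance \citep{ABM2020}.

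\paragraph{Resolvents with a moving shift.}
For causal policies, we follow the resolvent along a characteristic of the equation of \citet{MP1967}. Choosing rank-one updates through a resolvent whose shift changes at each step is also the mechanism of the barrier method of \citet{BSS2012}.

\section{Our contributions}\label{sec:contributions}
The results turn the policy-uniform spectral law into exact asymptotics.
\begin{itemize}
\item \textbf{A sharper spectral coupling, without causality.}
Theorem~\ref{thm:coupling} replaces \eqref{eq:old} by $(n/d)(r_\alpha-1)$, where $r_\alpha-1-\log r_\alpha=2\alpha$. This is smaller than \eqref{eq:old} for every $K\geq2$, and it holds for arbitrary selection rules.
\item \textbf{The exact worst case for every pool size.}
Theorem~\ref{thm:main} identifies the largest expected distance from the Marchenko--Pastur law up to a factor $1+o(1)$. It covers bounded, subexponential, exponential and superexponential pools.
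\item \textbf{The causal optimum of every Lipschitz statistic.}
For subexponential pools, Theorem~\ref{thm:causal} expresses the optimal shift through the Chebyshev coefficients of the test function. Corollary~\ref{cor:Bayes} evaluates it for information and Bayes risk.
\item \textbf{The value of seeing future pools.}
Theorem~\ref{thm:lookahead} proves a strict gap between causal and unrestricted selection for non-affine statistics, and computes the gap when $K\to\infty$ subexponentially.
\end{itemize}
\paragraph{Organization of the paper.}
Section~\ref{sec:setup} gives the definitions and Section~\ref{sec:main} the main results. Section~\ref{sec:lookahead} compares causal and unrestricted selection for a single statistic, and Section~\ref{sec:discussion} records the limitations. The proofs are in Appendices~\ref{app:main} and~\ref{app:lookahead}.

\section{Selected Gaussian designs}\label{sec:setup}
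We use the normalization of \citet{MB2026}. In asymptotic statements, $d\to\infty$, the integers $n$ and $K$ depend on $d$, and $n/d\to\gamma\in(0,\infty)$.

\begin{defn}[Selection rules and causal policies]\label{def:rules}
Let $x_{t,a}$, for $t\leq n$ and $a\in[K]=\{1,\ldots,K\}$, be independent $N(0,I_d/d)$ vectors. For $\ba\in[K]^n$, put $G_\ba=\sum_{t\leq n}x_{t,a_t}x_{t,a_t}\topr$. A \emph{selection rule} is any random element $\bA$ of $[K]^n$ on the same probability space. Given a rule, write $x_t=x_{t,A_t}$ and $G_t=\sum_{s\leq t}x_sx_s\topr$.

The rule is a \emph{causal policy} if there is a filtration $(\F_t)$ such that $A_t$ and the pool $(x_{t,a})_a$ are $\F_t$-measurable and this pool is independent of $\F_{t-1}$. Let $\Pi_{d,K}$ be the class of causal policies. A \emph{linear-score policy} maximizes $\langle x_{t,a},u_t\rangle$ for a unit vector $u_t$ chosen before pool $t$ is seen.
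\end{defn}
The filtration may contain rewards and random seeds. The policies constructed below use only the current pool and $G_{t-1}$, so they are admissible under any feedback mechanism.

\begin{defn}[Spectral quantities]\label{def:spectral}
Let $\mu_B$ be the empirical eigenvalue distribution of a symmetric $d\times d$ matrix $B$. For $s>0$, put $a_s=(1-\sqrt s)^2$, $b_s=(1+\sqrt s)^2$ and
\[
\mu_s=(1-s)_+\delta_0+\frac{\sqrt{(b_s-x)(x-a_s)}}{2\pi x}\mathbf 1_{[a_s,b_s]}(x)\,dx .
\]
This law has mean $s$. For $\lambda>0$, the number $h_s(\lambda)=\int(x+\lambda)^{-1}d\mu_s(x)$ is the unique positive solution $h$ of the Marchenko--Pastur equation
\begin{equation}\label{eq:MP}
\lambda=\frac1h-\frac s{1+h}.
\end{equation}
With $W_1$ the Wasserstein distance and $f$ a Lipschitz function on $[0,\infty)$, set
\[
\cW_\ba=W_1(\mu_{G_\ba},\mu_{n/d}),\qquad
D_\ba(f)=\frac1d\tr f(G_\ba)-\int f\,d\mu_{n/d}.
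\]
Let $S_n$ denote the Gram matrix $\sum_{t\leq n}z_tz_t\topr$ of independent $N(0,I_d/d)$ vectors, and let $w_{n,d}=\E W_1(\mu_{S_n},\mu_{n/d})$.
\end{defn}
The laws $\mu_s$ increase stochastically with $s$, so $W_1(\mu_s,\mu_{s'})=|s-s'|$. Centering at $\mu_{n/d}$ removes the deterministic error $|n/d-\gamma|$.

\begin{defn}[Pool constants]\label{def:pool}
Let $\kappa_K$ be the expected maximum of $K$ independent standard normal variables, and put
\[
\delta=\frac{\kappa_K}{\sqrt d},\qquad \Delta_{d,K}=\E\max_{a\leq K}\|x_{1,a}\|^2-1 .
\]
Let $\ell(r)=r-1-\log r$. For $\alpha\geq0$, let $r_\alpha\geq1$ solve $\ell(r_\alpha)=2\alpha$. The pools are \emph{subexponential} if $K\geq2$ and $\log K=o(d)$. This includes fixed $K$.
\end{defn}
Recall that $\kappa_K\asymp\sqrt{\log K}$ for $K\geq2$, and that $\kappa_K\sim\sqrt{2\log K}$ as $K\to\infty$.

\begin{defn}[Constants of a statistic]\label{def:constants}
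For Lipschitz $f$, $k\geq1$ and $0\leq u\leq1$, let
\[
\hat f_k=\frac2\pi\int_0^\pi f(1+\gamma+2\sqrt\gamma\cos\theta)\cos(k\theta)\,d\theta,
\qquad
\chi_f(u)=\frac\gamma2\sum_{k\geq1}k\hat f_k^{\,2}u^k,
\]
and define
\[
\sC(f)=\int_0^1\sqrt{\chi_f'(u)}\,du,\qquad \sU(f)=\sqrt{\chi_f(1)} .
\]
\end{defn}
Both are seminorms. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:seminorm}
\sC(f)^2\leq\sU(f)^2\leq\frac\gamma2\sum_{k\geq1}k^2\hat f_k^{\,2}
=\frac{4\gamma^2}{\pi}\int_0^\pi f'(1+\gamma+2\sqrt\gamma\cos\theta)^2\sin^2\theta\,d\theta .
\end{equation}

\begin{defn}[Gaussian Bayesian bandit]\label{def:Bayes}
Let $\theta^\star\sim N(0,\tau^2I_d)$ be independent of the candidates. After round $t$, the learner observes $x_t\topr\theta^\star$ plus independent $N(0,\sigma^2)$ noise. Policies depend only on the pools and rewards seen so far and on independent seeds, and $\F_t$ is the observed history. Put $m_n=\E(\theta^\star\mid\F_n)$, $\lambda=\sigma^2/\tau^2$, and
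\[
v(s)=\sigma^2h_s(\lambda),\qquad j(s)=\frac12\int\log(1+x/\lambda)\,d\mu_s(x).
\]
\end{defn}

\section{Main results}\label{sec:main}
We begin with a finite-sample bound, then give the exact worst case, and then treat individual statistics.

\subsection{A spectral coupling for arbitrary selection}
\begin{thm}[Spectral coupling]\label{thm:coupling}
Let $n\neq d$, $K\geq1$ and $\alpha=d^{-1}\log K$. Every selection rule can be coupled with $S_n$ so that
\begin{equation}\label{eq:coupling}
\E W_1(\mu_{G_n},\mu_{S_n})\leq\frac nd(r_\alpha-1)\leq\frac nd\bigl(2\sqrt\alpha+2\alpha\bigr).
\end{equation}
Moreover, for every $u>0$,
\begin{equation}\label{eq:tail}
\PP\Bigl(\max_{\ba\in[K]^n}\cW_\ba>w_{n,d}+\frac nd(r_{\alpha+u}-1)\Bigr)\leq e^{-ndu}.
\end{equation}
\end{thm}
The asymptotic results below include $n=d$, because deleting one column has a negligible effect.

\subsection{The exact worst-case distance}
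\begin{thm}[Exact rate for every pool size]\label{thm:main}
Let $n/d\to\gamma\in(0,\infty)$, and let $K=K_d\geq2$ be any sequence. Then
\begin{equation}\label{eq:main}
\sup_{\Pi_{d,K}}\E W_1(\mu_{G_n},\mu_{n/d})
\ \sim\ \E\max_{\ba\in[K]^n}W_1(\mu_{G_\ba},\mu_{n/d})
\ \sim\ \gamma\,\Delta_{d,K}.
\end{equation}
Selecting the candidate of largest norm attains this value asymptotically. Furthermore,
\begin{equation}\label{eq:regimes}
\Delta_{d,K}\sim
\begin{cases}
\kappa_K\sqrt{2/d},&\text{if } d^{-1}\log K\to0,\\
r_\alpha-1,&\text{if } d^{-1}\log K\to\alpha\in(0,\infty),\\
2d^{-1}\log K,&\text{if } d^{-1}\log K\to\infty.
\end{cases}
\end{equation}
\end{thm}
In particular, the worst-case distance tends to zero if and only if $\log K=o(d)$. This contains Theorem~5.2 of \citet{MB2026}. With two arms, the distance is asymptotic to $2\gamma/\sqrt{\pi d}$. The theorem also shows that the first bound in \eqref{eq:coupling} is asymptotically attained whenever $K\to\infty$.

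\subsection{Optimal causal policies for a single statistic}
\begin{thm}[Causal optimum]\label{thm:causal}
Suppose that the pools are subexponential. For every Lipschitz function $f$ on $[0,\infty)$,
\begin{equation}\label{eq:causal}
\sup_{\Pi_{d,K}}\frac1d\E\tr f(G_n)=\int f\,d\mu_{n/d}+\frac{\kappa_K}{\sqrt d}\bigl\{\sC(f)+o(1)\bigr\}.
\end{equation}
The same formula holds for the infimum with $-\sC(f)$ in place of $\sC(f)$, and for every sequence of linear-score policies with $0$ in place of $\sC(f)$.

For $f(x)=\log(x+\lambda)$ with $\lambda>0$, the expansion \eqref{eq:causal} is attained by selecting, in round $t$, the candidate that maximizes
\begin{equation}\label{eq:policy}
x\topr(G_{t-1}+\lambda_tI_d)^{-1}x,\qquad
\lambda_t=\lambda+\frac{n-t}{d\{1+h_{n/d}(\lambda)\}} .
\end{equation}
\end{thm}
The one-step greedy rule for the log-determinant uses $\lambda$ in place of $\lambda_t$. The additional shift in \eqref{eq:policy} accounts for the observations still to come.

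\subsection{Second-order posterior limits}
\begin{cor}[Optimal information and risk]\label{cor:Bayes}
Under Definition~\ref{def:Bayes}, suppose that the pools are subexponential. Put $q=v(\gamma)/\{\sigma^2+v(\gamma)\}$ and $\zeta=\gamma q^2$. Then $0<\zeta<1$, and the optimal values over policies satisfy
\begin{align*}
\sup I(\theta^\star;\F_n)
&=d\,j(n/d)+\kappa_K\sqrt{2d}\left\{\frac{1-\sqrt{1-\zeta}}{q}+o(1)\right\},\\
\inf\E\|\theta^\star-m_n\|^2
&=d\,v(n/d)-\kappa_K\sqrt{2d}\left\{\frac{\sigma^2}{1-\zeta}
\left(2\sqrt{\frac{1+\zeta}{1-\zeta}}-2-\arcsin\zeta\right)+o(1)\right\}.
\end{align*}
The policy \eqref{eq:policy} attains the first expansion. For linear-score policies, including Thompson sampling, both corrections are $o(\kappa_K\sqrt d)$.
\end{cor}

\section{Future pools help for individual statistics}\label{sec:lookahead}
Causality makes no difference in Theorem~\ref{thm:main} because the extremal test function is $f(x)=x$. Functions that are affine on the bulk are the only ones with this property.

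\begin{thm}[Unrestricted optimum]\label{thm:lookahead}
Suppose that the pools are subexponential. For every Lipschitz function $f$ on $[0,\infty)$,
\[
\liminf_{d\to\infty}\frac{\sqrt d}{\kappa_K}\,\E\max_{\ba\in[K]^n}D_\ba(f)\geq\sU(f).
\]
If also $K\to\infty$, the limit exists and equals $\sU(f)$. Moreover, $\sU(f)>\sC(f)$ unless $f$ is affine on $[a_\gamma,b_\gamma]$.
\end{thm}

\section{Discussion}\label{sec:discussion}
For subexponential pools, selection acts on the bulk at the scale $\kappa_K/\sqrt d$. A causal policy can produce a shift of this order by maximizing a quadratic score. Linear scores do not produce one, although they can create the outliers found by \citet{MB2026}.

The results have three limitations. Theorem~\ref{thm:coupling} couples spectra, whereas the coupling behind \eqref{eq:old} also compares the columns and all prefixes of the design; we sharpen its spectral conclusion only. For fixed $K$ and non-affine $f$, we bound the unrestricted optimum but do not compute it. Finally, the proofs use Gaussian candidates, and the constants cannot be universal, since $\Delta_{d,K}$ depends on the fluctuations of a candidate's norm.

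\appendix
\section{Proofs of the main results}\label{app:main}
Throughout, $p=\min(n,d)$ and $N=\max(n,d)$. Constants $C$ may depend on $\gamma$ and on a fixed test function, but not on $d$, $K$ or the rule. For $K\geq2$, we have $\delta^2\asymp d^{-1}\log K$, and hence $d^{-1}\leq C\delta^2$. For $r>0$,
\begin{equation}\label{eq:ell}
\ell(1+|r-1|)\leq\ell(r),\qquad |r-1|\leq\sqrt{2\ell(r)}+\ell(r).
\end{equation}
The first inequality follows from the power series of the logarithm. The second follows from the first and from $\ell(1+y+y^2/2)\geq y^2/2$ for $y\geq0$.

\subsection{Proof of Theorem~\ref{thm:coupling}}
Let $N>p$ and $c=(N-p-1)/2\geq0$. The nonzero eigenvalues of $dS_n$ have the density
\[
\rho(y)\propto\prod_{i}y_i^{c}e^{-y_i/2}\prod_{i<j}(y_j-y_i)
\qquad\text{on }\Omega=\{0<y_1<\cdots<y_p\}.
\]

\begin{lem}[Transportation of Wishart eigenvalues]\label{lem:transport}
Let $\tilde\rho\leq e^H\rho$ be a probability density. There is a coupling of $y\sim\rho$ and $z\sim\tilde\rho$ such that
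\begin{equation}\label{eq:transport}
\E\sum_{i<j}\ell\Bigl(\frac{z_j-z_i}{y_j-y_i}\Bigr)\leq H,
\qquad
\E\sum_i|z_i-y_i|\leq nd\,\bigl(r_{H/(nd)}-1\bigr).
\end{equation}
\end{lem}
\begin{proof}
We may assume that $\epsilon\rho\leq\tilde\rho\leq e^H\rho$ everywhere, for some $\epsilon>0$. Indeed, $(1-\epsilon)\tilde\rho+\epsilon\rho$ satisfies these bounds, and the resulting couplings are tight as $\epsilon\downarrow0$. Both costs in \eqref{eq:transport} are continuous and nonnegative on $\Omega^2$, so the bounds pass to a weak limit.

\textbf{The map.}
Let $z=T(y)$ be the Knothe--Rosenblatt map from $\rho$ to $\tilde\rho$. With $y_0=T_0=0$, the function $T_i(y_1,\ldots,y_{i-1},\cdot)$ is the increasing bijection from $(y_{i-1},\infty)$ onto $(T_{i-1},\infty)$ that matches the conditional laws of the $i$th coordinates. The conditional densities are locally bounded above and away from zero. Hence $T_i$ is locally Lipschitz in $y_i$, and almost everywhere
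\begin{equation}\label{eq:jacobian}
\rho(y)=\tilde\rho(T(y))\prod_i\partial_iT_i(y).
\end{equation}
Put $v_i=T_i-y_i$. Consider the following positive ratios $R_e$, with weights $\omega_e$:
\[
\frac{T_j-T_i}{y_j-y_i}\quad(i<j,\text{ weight }1),\qquad
\frac{T_i}{y_i}\quad(\text{weight }c),\qquad
\partial_iT_i\quad(\text{weight }1).
\]
The total weight is $p(p-1)/2+cp+p=nd/2$. By \eqref{eq:jacobian},
\begin{equation}\label{eq:logratio}
H\geq\log\frac{\tilde\rho(T)}{\rho(T)}=\frac12\sum_iv_i-\sum_e\omega_e\log R_e .
\end{equation}

\textbf{Integration by parts.}
For $\phi_i=v_i$, and also for $\phi_i=|v_i|$, we claim that
\begin{equation}\label{eq:ibp}
\frac12\E\sum_i\phi_i
=\E\Bigl\{\sum_{i<j}\frac{\phi_j-\phi_i}{y_j-y_i}+c\sum_i\frac{\phi_i}{y_i}+\sum_i\partial_i\phi_i\Bigr\}.
\end{equation}
This is the sum over $i$ of the identities $\E\partial_i\phi_i=-\E(\phi_i\,\partial_i\log\rho)$, obtained by integrating in $y_i$ over $(y_{i-1},y_{i+1})$, where $y_{p+1}=\infty$.

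The boundary terms vanish. When two coordinates meet, $\rho$ vanishes and $v_i$ stays bounded. As $y_1\downarrow0$, $v_1\to0$ and $\rho$ stays bounded. As $y_p\to\infty$, the integrable function $\phi_p\rho$ tends to zero along a sequence. For integrability, note that $v_i$ has all moments, while $(y_j-y_i)^{-1}$ and $c/y_i$ belong to $L^{5/4}(\rho)$; for the latter, either $c=0$ or $c\geq1/2$. Since $\partial_iv_i\geq-1$, monotone convergence gives the identity for $v_i$ and shows that $\partial_iv_i$ is integrable. The identity for $|v_i|$ then follows by dominated convergence.

\textbf{Conclusion.}
With $\phi_i=v_i$, \eqref{eq:ibp} reads $\frac12\E\sum_iv_i=\E\sum_e\omega_e(R_e-1)$. Together with \eqref{eq:logratio}, this gives
\[
\E\sum_e\omega_e\ell(R_e)\leq H,
\]
which implies the first bound in \eqref{eq:transport}. With $\phi_i=|v_i|$, \eqref{eq:ibp} and the triangle inequality give $\frac12\E\sum_i|v_i|\leq\E\sum_e\omega_e|R_e-1|$. The function $\ell$ is convex and increasing on $[1,\infty)$. Jensen's inequality and \eqref{eq:ell} therefore yield
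\[
\ell\Bigl(1+\frac1{nd}\E\sum_i|v_i|\Bigr)\leq\frac2{nd}\E\sum_e\omega_e\ell(R_e)\leq\frac{2H}{nd}.
\]
This is the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
For every rule and every Borel set $B$,
\[
\PP(G_n\in B)\leq\sum_\ba\PP(G_\ba\in B)=K^n\PP(S_n\in B).
\]
Thus Lemma~\ref{lem:transport} applies to the nonzero eigenvalues of $dG_n$ with $H=n\log K$. Extend the coupling of eigenvalues to the matrices through their conditional laws. Since $W_1(\mu_{G_n},\mu_{S_n})=d^{-2}\sum_i|z_i-y_i|$, the first bound in \eqref{eq:coupling} follows. The second follows from \eqref{eq:ell}.

Let $E$ be the event in \eqref{eq:tail}, and use a rule that maximizes $\cW_\ba$. Suppose that $\PP(E)>e^{-ndu}$. The lemma then applies to the conditional law given $E$, with $H=nd(\alpha+u)$. It gives $\E(\max_\ba\cW_\ba\mid E)\leq w_{n,d}+(n/d)(r_{\alpha+u}-1)$, which contradicts the definition of $E$.
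\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We first record two estimates for unselected Gaussian data.

\begin{lem}[The Wishart error is negligible]\label{lem:wishart}
We have $w_{n,d}=o(d^{-1/2})$.
\end{lem}
\begin{proof}
Let $F_d$ and $\bar F_d$ be the distribution functions of $\mu_{S_n}$ and $\mu_{n/d}$. We use three known results, each valid for $n/d$ in a compact subset of $(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item $\sup_x|\E F_d(x)-\bar F_d(x)|\leq Cd^{-1/2}$ \citep[Theorem 1.1]{GT2010}.
\item Fix $\epsilon>0$. For large $d$, with probability at least $1-d^{-2}$, the $j$th largest eigenvalue of $S_n$ is within $j^{-1/3}d^{-2/3+\epsilon}$ of the upper $j/d$ quantile of $\mu_{n/d}$ for all $j\leq(1-\epsilon)p$ \citep[Theorem 2.10]{BEKYY2014}.
\item With probability at least $1-2e^{-du^2/2}$, the square roots of the nonzero eigenvalues of $S_n$ lie in $[\sqrt{a_{n/d}}-u,\sqrt{b_{n/d}}+u]$ \citep[Theorem II.13]{DS2001}.
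\end{enumerate}
Replacing one column changes $F_d(x)$ by at most $1/d$, so the Efron--Stein inequality gives $\Var F_d(x)\leq C/d$. By (a), the function $x\mapsto\sqrt d\,\E|F_d(x)-\bar F_d(x)|$ is therefore bounded uniformly in $d$. It tends to zero on $(a_\gamma,b_\gamma)$ by (b), and outside $[a_\gamma,b_\gamma]$ by (c). Its integral over $(b_\gamma+1,\infty)$ also tends to zero by (c). Since $w_{n,d}=\int_0^\infty\E|F_d-\bar F_d|\,dx$, bounded convergence completes the proof.
\end{proof}

\begin{lem}[Maxima of quadratic scores]\label{lem:max}
Suppose that the pools are subexponential, and put $\eta_a=x_{1,a}\topr Bx_{1,a}-d^{-1}\tr B$. Uniformly over symmetric matrices $B$ with $\|B\|_\op\leq1$,
\[
\E\max_{a\leq K}\eta_a^2\leq C\delta^2,\qquad
\E\max_{a\leq K}\eta_a=\delta\Bigl\{\sqrt{2d^{-1}\tr B^2}+o(1)\Bigr\}.
\]
\end{lem}
\begin{proof}
Let $U_a=\sqrt d\,\eta_a$. Diagonalizing $B$ gives, for $|\theta|\leq\sqrt d/4$,
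\begin{equation}\label{eq:mgf}
\log\E e^{\theta U_a}=\theta^2d^{-1}\tr B^2+O(|\theta|^3/\sqrt d).
\end{equation}
With $\theta=\pm\sqrt{\log K}$, we obtain $\PP(\max_a|U_a|>u\sqrt{\log K})\leq2K^{C-u}$. This proves the first bound and the uniform integrability of $\max_aU_a/\kappa_K$.

For the second claim, it suffices to consider sequences along which $d^{-1}\tr B^2\to b^2$, with $b\geq0$, and $K$ is constant or tends to infinity. If $K$ is constant, \eqref{eq:mgf} shows that the independent variables $U_a$ converge in law to $N(0,2b^2)$, and the claim follows. If $K\to\infty$ and $b>0$, then \eqref{eq:mgf} and the G\"artner--Ellis theorem give
\[
\PP\bigl(U_a>u\sqrt{\log K}\bigr)=K^{-u^2/(4b^2)+o(1)},\qquad u>0 .
\]
Hence $\max_aU_a/\sqrt{\log K}\to2b$ in probability. For $b=0$, the same limit follows from Chernoff's bound. Finally, $\kappa_K\sim\sqrt{2\log K}$.
\end{proof}

Taking $B=I_d$ proves the first line of \eqref{eq:regimes}. In particular, $\Delta_{d,K}\geq\Delta_{d,2}\asymp d^{-1/2}$ for all $K\geq2$. Deleting the last round changes every $\cW_\ba$, and every $D_\ba(f)$ with $\Lip(f)\leq1$, by at most $(1+\max_a\|x_{n,a}\|^2)/d$. This quantity has expectation $(2+\Delta_{d,K})/d=o(\Delta_{d,K})$. \emph{We may therefore assume that $n\neq d$ whenever we use Theorem~\ref{thm:coupling} or Lemma~\ref{lem:transport}.}

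Let $\cE$ be the linear span of the functions $\log(x+\lambda)$, $\lambda>0$.

\begin{lem}[Reduction to finitely many smooth statistics]\label{lem:reduction}
Suppose that the pools are subexponential, and let $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every Lipschitz $f$, there is $g\in\cE$ with $\Lip(g)\leq\Lip(f)+\varepsilon$, $\sU(f-g)\leq\varepsilon$, and $\E\max_\ba|D_\ba(f-g)|\leq\varepsilon\delta$ for all large $d$.
\item There is a finite set $\mathcal N$ of $1$-Lipschitz functions such that, for all large $d$,
\[
\E\max_\ba\cW_\ba\leq\E\max_{f\in\mathcal N}\max_\ba D_\ba(f)+\varepsilon\delta .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Fix any sequence of selection rules $\bA$. Let $\mu_s^+$ be the absolutely continuous part of $\mu_s$, normalized to have mass one. Let $Q_d$ and $Q$ be the quantile functions of $\mu_{n/d}^+$ and $\mu_\gamma^+$. The function $Q$ is continuous and strictly increasing on $[0,1]$, and $\mu_{n/d}^+\to\mu_\gamma^+$ in total variation by Scheff\'e's lemma.

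Write $Q_d+V$ for the empirical quantile function of the $p$ nonzero eigenvalues of $G_n$. The measures $\mu_{G_n}$ and $\mu_{n/d}$ have the same atom at zero. Hence, with norms taken on $(0,1)$,
\begin{equation}\label{eq:quantile}
\cW_\bA=\frac pd\|V\|_1,\qquad D_\bA(f)=\frac pd\int_0^1\{f(Q_d+V)-f(Q_d)\}.
\end{equation}
Theorem~\ref{thm:coupling} and Lemma~\ref{lem:wishart} give $\E\|V\|_1\leq C\delta$. Also, $\|V\|_1\leq(\tr G_n+n)/p$, so $\E\|V\|_1^2\leq C$ by Lemma~\ref{lem:max}. Split $(0,1)$ into $m$ equal intervals $I_k$, and let $P_m$ be the operator that averages over each of them.

\textbf{The displacement does not oscillate.}
We show that there are numbers $c_m\to0$, depending only on $\gamma$, such that
\begin{equation}\label{eq:compact}
\limsup_{d\to\infty}\delta^{-1}\E\|V-P_mV\|_1\leq c_m .
\end{equation}
Use the coupling of Lemma~\ref{lem:transport} with $H=n\log K$. Let $Y$ and $Z=Q_d+V$ be the quantile functions of the nonzero eigenvalues of $S_n$ and $G_n$. By Lemma~\ref{lem:wishart}, $\E\|Y-Q_d\|_1=o(\delta)$, so it suffices to prove \eqref{eq:compact} for $\tilde V=Z-Y$. Put
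\[
\Lambda(s,s')=\ell\Bigl(\frac{Z(s)-Z(s')}{Y(s)-Y(s')}\Bigr),
\]
with $\Lambda=0$ when $s$ and $s'$ correspond to the same eigenvalue. By \eqref{eq:transport}, $\E\iint\Lambda\leq2H/p^2\leq C\delta^2$. By \eqref{eq:ell},
\[
|\tilde V(s)-\tilde V(s')|\leq|Y(s)-Y(s')|\bigl(\sqrt{2\Lambda}+\Lambda\bigr).
\]
Two applications of the Cauchy--Schwarz inequality now give
\begin{align*}
\|\tilde V-P_m\tilde V\|_1
&\leq m\sum_k\iint_{I_k^2}|\tilde V(s)-\tilde V(s')|\,ds\,ds'\\
&\leq\Bigl\{\sum_k(\osc_{I_k}Y)^2\Bigr\}^{1/2}\Bigl(2\iint\Lambda\Bigr)^{1/2}+m\|Y\|_\infty\iint\Lambda ,
\end{align*}
where $\osc$ denotes oscillation. The event $\|Y\|_\infty>b_\gamma+1$ has exponentially small probability, by fact (c) in the proof of Lemma~\ref{lem:wishart}. Since $\E\|\tilde V\|_1^2\leq C$, it contributes $o(\delta)$ to the expectation of the left side. Off this event, the last term has expectation $O(m\delta^2)=o(\delta)$. By the Marchenko--Pastur theorem and (c), $\E\sum_k(\osc_{I_k}Y)^2\to\sum_k(\osc_{I_k}Q)^2$. Thus \eqref{eq:compact} holds with $c_m=C(b_\gamma\max_k\osc_{I_k}Q)^{1/2}$.

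\textbf{Linearization.}
For fixed $m$ and a fixed Lipschitz function $f$, we claim that
\begin{equation}\label{eq:linear}
\Bigl|D_\bA(f)-\frac pd\int_0^1f'(Q_d)\,P_mV\Bigr|\leq\Lip(f)\|V-P_mV\|_1+\xi_d,\qquad \E\xi_d=o(\delta),
\end{equation}
for some $\xi_d\geq0$. Extend $f$ to $\R$ by setting $f(x)=f(0)$ for $x<0$. Replacing $V$ by $P_mV$ in \eqref{eq:quantile} costs at most the first term on the right. Let $\xi_d$ be the absolute value of the remaining Taylor error, and put
\[
\psi_\epsilon(x)=\sup_{0<|u|\leq\epsilon}\Bigl|\frac{f(x+u)-f(x)}u-f'(x)\Bigr|\leq2\Lip(f).
\]
We have $\|P_mV\|_\infty\leq m\|V\|_1$. On the event $m\|V\|_1\leq\epsilon$, therefore, $\xi_d\leq m\|V\|_1\int\psi_\epsilon\,d\mu_{n/d}^+$. By \eqref{eq:tail}, the complementary event has exponentially small probability, and it contributes $o(\delta)$. Hence $\limsup_d\delta^{-1}\E\xi_d\leq Cm\int\psi_\epsilon\,d\mu_\gamma^+$. This tends to zero as $\epsilon\downarrow0$, because $f$ is differentiable almost everywhere.

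\textbf{Proof of (i).}
The functions $(x+\lambda)^{-1}$, $\lambda>0$, span a dense subspace of $C_0[0,\infty)$, since a finite signed measure that annihilates them has zero Stieltjes transform. Approximate $f'$ almost everywhere by compactly supported continuous functions bounded by $\Lip(f)$, and approximate these uniformly. This gives $g_j\in\cE$ with $\Lip(g_j)\leq\Lip(f)+1/j$ and $g_j'\to f'$ almost everywhere. By \eqref{eq:seminorm}, $\sU(f-g_j)\to0$. Apply \eqref{eq:compact} and \eqref{eq:linear} to a rule that maximizes $|D_\ba(f-g_j)|$:
\[
\limsup_{d\to\infty}\delta^{-1}\E\max_\ba|D_\ba(f-g_j)|
\leq Cm\int|f'-g_j'|\,d\mu_\gamma^++\{2\Lip(f)+1\}c_m .
\]
Here $C$ depends only on $\gamma$. Choose $m$ large, and then $j$ large.

\textbf{Proof of (ii).}
Use a rule that maximizes $\cW_\ba$. Let $\varsigma$ range over the $2^m$ functions that equal $1$ or $-1$ on each $I_k$, so that $\|P_mV\|_1=\max_\varsigma\int_0^1\varsigma P_mV$. Let $f_\varsigma$ be a $1$-Lipschitz function whose slope on $Q(I_k)$ is the value of $\varsigma$ on $I_k$. Since $Q_d\to Q$ pointwise, $\|f_\varsigma'(Q_d)-\varsigma\|_1\to0$. Replacing $\varsigma$ by $f_\varsigma'(Q_d)$ in the integral therefore costs $o(\delta)$ in expectation. By \eqref{eq:quantile} and \eqref{eq:linear},
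\[
\E\cW_\bA\leq\E\max_\varsigma D_\bA(f_\varsigma)+2\E\|V-P_mV\|_1+o(\delta).
\]
It remains to choose $m$ with $2c_m<\varepsilon$.
\end{proof}

\begin{lem}[Maximum of a smooth statistic]\label{lem:comparison}
Suppose that the pools are subexponential. Let $f\in\cE$ and $s_d^2=\Var\tr f(S_n)$. Then $s_d\leq C$, $\Var\max_\ba D_\ba(f)\leq Cd^{-2}$, and
\[
\sqrt\gamma\,s_d-o(1)\leq\delta^{-1}\E\max_\ba D_\ba(f)
\leq\min\Bigl\{\sqrt2\,\gamma\Lip(f),\ \frac{\sqrt{2\log K}}{\kappa_K}\sqrt\gamma\,s_d\Bigr\}+o(1).
\]
\end{lem}
\begin{proof}
Let $g$ be the standard Gaussian vector formed by the entries of all the vectors $\sqrt d\,x_{t,a}$. Regard $F_\ba=\tr f(G_\ba)-\E\tr f(S_n)$ as a function of $g$. By Lemma~\ref{lem:wishart}, $D_\ba(f)-F_\ba/d$ is a deterministic $o(\delta)$ that does not depend on $\ba$.

\textbf{Smoothness.}
With $R=(XX\topr+\lambda I_d)^{-1}$, the gradient of $X\mapsto\log\det(XX\topr+\lambda I_d)$ is $2RX$. The derivative of $RX$ in a direction $\dot X$ is $R\dot X-R\dot XX\topr RX-RX\dot X\topr RX$. The operator norms of $R$, $RX$ and $X\topr RX$ are bounded in terms of $\lambda$. Rescaling by $\sqrt d$, we find
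\begin{equation}\label{eq:smooth}
\|\nabla F_\ba\|\leq C,\qquad \Lip(\nabla F_\ba)\leq C/d .
\end{equation}
The two variance bounds follow from the Gaussian Poincar\'e inequality.

\textbf{Comparison with a Gaussian field.}
Let $g'$ be an independent copy of $g$, and let $\E'$ denote expectation over $g'$. For smooth Lipschitz functions $U_1,U_2$, the Gaussian covariance identity is $\Cov(U_1,U_2)=\E\Gamma(U_1,U_2)$, where
\[
\Gamma(U_1,U_2)(g)=\int_0^1\bigl\langle\nabla U_1(g),\,\E'\nabla U_2(ug+\sqrt{1-u^2}\,g')\bigr\rangle\,du .
\]
By \eqref{eq:smooth}, each $\Gamma_{\ba\bb}=\Gamma(F_\ba,F_\bb)$ is $(C/d)$-Lipschitz in $g$. There are $K^{2n}$ pairs, so Gaussian concentration gives
\[
\E\max_{\ba,\bb}|\Gamma_{\ba\bb}-\E\Gamma_{\ba\bb}|\leq Cd^{-1}\sqrt{n\log K}\leq C\delta .
\]
Let $(Y_\ba)$ be a centered Gaussian field, independent of $g$, with the same covariance as $(F_\ba)$. For $\beta>0$, put $\Psi(y)=\beta^{-1}\log\sum_\ba e^{\beta y_\ba}$. Then
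\[
0\leq\Psi(y)-\max_\ba y_\ba\leq\frac{n\log K}\beta,\qquad \sum_{\ba,\bb}|\partial_\ba\partial_\bb\Psi|\leq2\beta .
\]
Let $\varphi(u)=\E\Psi(\sqrt u\,F+\sqrt{1-u}\,Y)$. The covariance identity for $F$ and Gaussian integration by parts for $Y$ give, for $0<u<1$,
\[
\varphi'(u)=\frac12\sum_{\ba,\bb}\E\bigl\{\partial_\ba\partial_\bb\Psi\cdot(\Gamma_{\ba\bb}-\E\Gamma_{\ba\bb})\bigr\},
\qquad\text{so}\qquad |\varphi'(u)|\leq C\beta\delta .
\]
Since $n\log K\leq Cd^2\delta^2$, the choice $\beta=d\sqrt\delta$ yields
\begin{equation}\label{eq:gaussianize}
\bigl|\E\max_\ba F_\ba-\E\max_\ba Y_\ba\bigr|\leq Cd\,\delta^{3/2}=o(d\delta).
\end{equation}

\textbf{Increments.}
If $\ba$ and $\bb$ differ in exactly $k$ rounds, then
\begin{equation}\label{eq:increments}
\frac{2k}n\,s_d^2\leq\E(F_\ba-F_\bb)^2\leq\frac{4k}d\Lip(f)^2 .
\end{equation}
For the upper bound, condition on the common columns. The variables $F_\ba$ and $F_\bb$ become independent and identically distributed, so the middle term is twice the expected conditional variance of $F_\ba$. As a function of its other $k$ columns, $F_\ba$ is even. It has no Hermite component of degree one, so the Poincar\'e inequality holds for it with constant $1/2$. Its gradient in the column $\sqrt d\,x_{t,a_t}$ is $2d^{-1/2}f'(G_\ba)x_{t,a_t}$, whose expected squared norm is at most $4\Lip(f)^2/d$. This proves the upper bound.

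For the lower bound, $F_\ba$ is a symmetric function of $n$ independent columns. Let $\nu_j$ be the variance of one of its Hoeffding components of order $j$. Then
\[
\Cov(F_\ba,F_\bb)=\sum_{j\geq1}\binom{n-k}j\nu_j\leq\frac{n-k}n\sum_{j\geq1}\binom nj\nu_j=\frac{n-k}n\,s_d^2 .
\]

\textbf{Conclusion.}
Let $L_\ba=\sum_tZ_{t,a_t}$, where the $Z_{t,a}$ are independent standard normal variables. Then $\E(L_\ba-L_\bb)^2=2k$ and $\E\max_\ba L_\ba=n\kappa_K$. By \eqref{eq:increments} and the Sudakov--Fernique inequality,
\[
\kappa_K\sqrt n\,s_d\leq\E\max_\ba Y_\ba\leq n\kappa_K\sqrt{2/d}\,\Lip(f).
\]
The usual bound for the maximum of $K^n$ Gaussian variables also gives $\E\max_\ba Y_\ba\leq s_d\sqrt{2n\log K}$. Divide by $d\delta=\kappa_K\sqrt d$ and use \eqref{eq:gaussianize}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For largest-norm selection, testing against $f(x)=x$ gives $\E\cW_\bA\geq(n/d)\Delta_{d,K}$. This policy is causal, and no rule exceeds $\max_\ba\cW_\ba$. It remains to prove a matching upper bound for $\E\max_\ba\cW_\ba$. By passing to subsequences, we may assume that $\alpha_d=d^{-1}\log K\to\alpha\in[0,\infty]$.

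Suppose that $\alpha=0$, and fix $\varepsilon>0$. Take $\mathcal N$ from Lemma~\ref{lem:reduction}(ii). By part (i), replace each member of $\mathcal N$ by a member of $\cE$, with accuracy $\varepsilon/|\mathcal N|$. This gives a finite set $\mathcal N'\subset\cE$ of $(1+\varepsilon)$-Lipschitz functions such that, for large $d$,
\[
\E\max_\ba\cW_\ba\leq\E\max_{f\in\mathcal N'}\max_\ba D_\ba(f)+2\varepsilon\delta .
\]
By the variance bound in Lemma~\ref{lem:comparison}, moving the maximum over $\mathcal N'$ outside the expectation costs $O(1/d)=o(\delta)$. The same lemma then gives
\[
\limsup_{d\to\infty}\delta^{-1}\E\max_\ba\cW_\ba\leq\sqrt2\,\gamma(1+\varepsilon)+2\varepsilon .
\]
Let $\varepsilon\downarrow0$, and recall that $\Delta_{d,K}\sim\sqrt2\,\delta$.

Suppose that $\alpha>0$. Theorem~\ref{thm:coupling} and Lemma~\ref{lem:wishart} give
\[
\frac nd\Delta_{d,K}\leq\E\max_\ba\cW_\ba\leq\frac nd(r_{\alpha_d}-1)+o(1).
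\]
It suffices to show that $\liminf\Delta_{d,K}/(r_{\alpha_d}-1)\geq1$. If $\alpha<\infty$ and $1<r<r_\alpha$, Cram\'er's theorem gives
\[
K\,\PP(\|x_{1,1}\|^2>r)=\exp\bigl[d\{\alpha-\ell(r)/2+o(1)\}\bigr]\to\infty .
\]
The largest squared norm therefore exceeds $r$ with probability tending to one, and we let $r\uparrow r_\alpha$. If $\alpha=\infty$, the first coordinates alone give $1+\Delta_{d,K}\geq\kappa_K^2/d\sim2\alpha_d\sim r_{\alpha_d}$. This proves \eqref{eq:main} and the last two lines of \eqref{eq:regimes}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:causal}}
\begin{proof}
Fix any sequence of causal policies. For an $\F_{t-1}$-measurable symmetric matrix $B$, write $\eta_t(B)=x_t\topr Bx_t-d^{-1}\tr B$. Pool $t$ is independent of $\F_{t-1}$, so Lemma~\ref{lem:max} applies conditionally. In particular, $\E\eta_t(B)^2\leq C\delta^2$ when $\|B\|_\op$ is bounded by a constant.

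\textbf{The resolvent along a characteristic.}
Fix $\lambda>0$, let $h=h_{n/d}(\lambda)$, and take $\lambda_t$ from \eqref{eq:policy}. Then $\lambda_t\geq\lambda_n=\lambda$, and $\lambda_0=1/h$ by \eqref{eq:MP}. Put
\[
R_t=(G_{t-1}+\lambda_tI_d)^{-1},\qquad e_t=\frac1d\tr(G_t+\lambda_tI_d)^{-1}-h ,
\]
so that $e_0=0$ and $\|R_t\|_\op\leq1/\lambda$. Since $\lambda_{t-1}-\lambda_t=1/\{d(1+h)\}$, a Taylor expansion in the shift and the Sherman--Morrison formula give
\begin{align}
x_t\topr R_tx_t-h&=e_{t-1}+\eta_t(R_t)+O(1/d),\label{eq:score}\\
d(e_t-e_{t-1})&=\frac{d^{-1}\tr R_t^2}{1+h}-\frac{x_t\topr R_t^2x_t}{1+x_t\topr R_tx_t}+O(1/d),\notag
\end{align}
with deterministic error bounds. Both denominators are at least one. Therefore
\[
|e_t|\leq(1+C/d)|e_{t-1}|+\frac Cd\bigl\{|\eta_t(R_t)|+|\eta_t(R_t^2)|+1/d\bigr\}.
\]
Take $L^2$ norms and iterate to obtain $\max_t\E e_t^2\leq C\delta^2$. By \eqref{eq:score}, $\E(x_t\topr R_tx_t-h)^2\leq C\delta^2$.

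\textbf{Expansion of the log-determinant.}
Let $J_t=\log\det(G_t+\lambda_tI_d)$, and write $O_1(\delta^2)$ for a variable whose expected absolute value is at most $C\delta^2$. The determinant lemma and a Taylor expansion at $h$ give
\begin{align*}
J_t-J_{t-1}&=\log(1+x_t\topr R_tx_t)-\frac{d^{-1}\tr R_t}{1+h}+O(1/d)\\
&=\log(1+h)-\frac h{1+h}+\frac{\eta_t(R_t)}{1+h}+O_1(\delta^2).
\end{align*}
We also have $J_0=-d\log h$ and
\[
-\log h+\frac nd\Bigl\{\log(1+h)-\frac h{1+h}\Bigr\}=\int\log(x+\lambda)\,d\mu_{n/d}(x).
\]
Indeed, by \eqref{eq:MP}, both sides have derivative $h$ in $\lambda$, and both equal $\log\lambda+o(1)$ as $\lambda\to\infty$.

Now let $f=\sum_ic_i\log(\cdot+\lambda^{(i)})\in\cE$, and mark the objects associated with $\lambda^{(i)}$ by a superscript. Summing over $t$ and $i$ gives
\begin{equation}\label{eq:expansion}
D_\bA(f)=\frac1d\sum_{t=1}^n\eta_t(B_t)+O_1(\delta^2),
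\qquad B_t=\sum_i\frac{c_i}{1+h^{(i)}}R_t^{(i)} .
\end{equation}
By Lemma~\ref{lem:max},
\begin{equation}\label{eq:onestep}
\delta^{-1}\E D_\bA(f)\leq\frac1d\sum_{t=1}^n\E\sqrt{2d^{-1}\tr B_t^2}+o(1).
\end{equation}
Equality holds for the policy that maximizes $x\topr B_tx$ in every round. For a single logarithm, this is the policy \eqref{eq:policy}.

\textbf{Evaluation of the constant.}
Put $h_i=h_\gamma(\lambda^{(i)})$, $q_i=h_i/(1+h_i)$ and $\lambda_i(s)=1/h_i-s/(1+h_i)$ for $0<s\leq\gamma$. By \eqref{eq:MP}, $h_s(\lambda_i(s))=h_i$. Partial fractions give
\begin{equation}\label{eq:kernel}
\frac1{(1+h_i)(1+h_j)}\int\frac{d\mu_s(x)}{\{x+\lambda_i(s)\}\{x+\lambda_j(s)\}}
=\frac{q_iq_j}{1-sq_iq_j}
\end{equation}
when $h_i\neq h_j$, and the case $h_i=h_j$ follows by continuity. The left side is finite and positive, so $\gamma q_i^2<1$.

Fix $s\in(0,\gamma)$ and let $t=\lceil sd\rceil$. By Theorem~\ref{thm:main}, $\mu_{G_{t-1}}\to\mu_s$ in probability. Hence, by \eqref{eq:kernel},
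\[
\frac1d\tr B_t^2\longrightarrow b(s)^2:=\sum_{k\geq1}s^{k-1}\Bigl(\sum_ic_iq_i^k\Bigr)^2
\]
in probability. By bounded convergence, the right side of \eqref{eq:onestep} tends to $\sqrt2\int_0^\gamma b(s)\,ds$ for every sequence of policies.

For $x=1+\gamma+2\sqrt\gamma\cos\theta$, equation \eqref{eq:MP} gives
\begin{equation}\label{eq:factor}
x+\lambda^{(i)}=q_i^{-1}\bigl|1+\sqrt\gamma\,q_ie^{\mathrm i\theta}\bigr|^2 .
\end{equation}
Expanding the logarithm, we find $\hat f_k=2k^{-1}(-1)^{k-1}\gamma^{k/2}\sum_ic_iq_i^k$. Thus $\chi_f'(u)=2\gamma^2b(\gamma u)^2$, and $\sqrt2\int_0^\gamma b(s)\,ds=\sC(f)$. This proves \eqref{eq:causal} for $f\in\cE$.

\textbf{Linear scores and general test functions.}
Under a linear-score policy, condition on the past and on $u_t$. The component of $\sqrt d\,x_t$ along $u_t$ is the maximum of $K$ standard normal variables, and the orthogonal component is an independent standard Gaussian vector \citep[Proposition 5.4]{MB2026}. The conditional mean of $d\,x_tx_t\topr$ is therefore $I_d+\beta_Ku_tu_t\topr$, with $\beta_K=O(\log K)$. Hence $\E\eta_t(B_t)=O(\delta^2)$, and \eqref{eq:expansion} gives $\E D_\bA(f)=o(\delta)$.

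Lemma~\ref{lem:reduction}(i) and \eqref{eq:seminorm} extend both conclusions from $\cE$ to all Lipschitz functions. The formula for the infimum follows on replacing $f$ by $-f$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:Bayes}}
\begin{proof}
For every policy, the posterior is Gaussian with covariance $\sigma^2(G_n+\lambda I_d)^{-1}$ \citep[Theorem 5.6]{MB2026}. Consequently, $I(\theta^\star;\F_n)=\E\tr f(G_n)$ and $\E\|\theta^\star-m_n\|^2=\E\tr g(G_n)$, where
\[
f(x)=\tfrac12\log(1+x/\lambda),\qquad g(x)=\frac{\sigma^2}{x+\lambda}.
\]
We have $q=h_\gamma(\lambda)/\{1+h_\gamma(\lambda)\}$, so $\zeta<1$ by the remark following \eqref{eq:kernel}. From \eqref{eq:factor},
\[
\hat f_k=-\frac{(-\sqrt\zeta)^k}k,\qquad \hat g_k=\frac{2\sigma^2q}{1-\zeta}(-\sqrt\zeta)^k ,
\]
and hence
\[
\chi_f'(u)=\frac{\gamma\zeta}{2(1-\zeta u)},\qquad
\chi_g'(u)=\frac{2\sigma^4\zeta^2}{(1-\zeta)^2}\,\frac{1+\zeta u}{(1-\zeta u)^3}.
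\]
The first formula gives $\sC(f)=\sqrt2(1-\sqrt{1-\zeta})/q$. To evaluate $\sC(g)$, use that $2\sqrt{(1+y)/(1-y)}-\arcsin y$ is a primitive of $(1+y)^{1/2}(1-y)^{-3/2}$. All claims now follow from Theorem~\ref{thm:causal}, whose attaining policies do not use the rewards.
\end{proof}

\section{Proof of Theorem~\ref{thm:lookahead}}\label{app:lookahead}
\begin{proof}
Let $f\in\cE$. The central limit theorem for linear statistics of real Wishart matrices \citep{BS2004,LytovaPastur2009}, written in Chebyshev coefficients, states that $\tr f(S_n)-\E\tr f(S_n)$ converges in law to a centered normal variable with variance $\frac12\sum_{k\geq1}k\hat f_k^{\,2}$. By \eqref{eq:smooth}, these variables are uniformly sub-Gaussian, so their variances converge as well. In the notation of Lemma~\ref{lem:comparison}, this says that $\sqrt\gamma\,s_d\to\sU(f)$.

That lemma now gives the lower bound. If $K\to\infty$, then $\sqrt{2\log K}/\kappa_K\to1$, and the lemma gives the matching upper bound. Lemma~\ref{lem:reduction}(i) extends both statements to every Lipschitz function.

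Finally, equality in the Cauchy--Schwarz inequality $\int_0^1(\chi_f')^{1/2}\leq(\int_0^1\chi_f')^{1/2}$ holds only if $\chi_f'$ is constant. This means that $\hat f_k=0$ for all $k\geq2$, that is, $f$ is affine on $[a_\gamma,b_\gamma]$.
\end{proof}

\end{document}
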